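# How Much Bias Can a Randomized Saturation Design Remove? Sharp Bounds under Monotone Nonlinear Interference

Claude

*Autonomous unpublished manuscript*

## Abstract

A randomized saturation design gives each cluster of a population a random treatment proportion. Under linear interference with nonnegative spillovers, Cai, Pouget-Abadie and Airoldi (2022) showed that the cluster-based design minimizes the bias of the difference-in-means estimator in this family, provided the clustering is better than random. We determine how far this conclusion extends when spillovers are monotone and each marginal spillover may vary by a factor $\Lambda$.

Take many large clusters of equal size and treat half of the units. The cluster-based design is least biased if the within-cluster share of interference exceeds $(\Lambda-1)/(\Lambda+1)$, and this cut-off cannot be lowered. When direct effects are additive, we find the exact largest factor by which another saturation design can reduce the bias. It is asymptotic to $\sqrt\Lambda/2$ at every fixed share in $(0,1)$, and it is attained by treating a small proportion of each control cluster. If, in addition, each spillover is a convex or concave function of the fraction of treated neighbors, a within-cluster share of one third for every unit suffices for all $\Lambda$, up to a vanishing remainder. One third is best possible. We give the corresponding results for every treated fraction.

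**Keywords:** Causal Inference, Interference, Saturation Designs, Cluster Randomization, Lower Bounds

## 1 Introduction

When the units of an experiment interfere with one another, experimenters often group them into clusters and assign whole clusters to treatment or control (Ugander et al., 2013; Eckles et al., 2017). Clusters are rarely isolated. Friendships cross school boundaries and villages trade with their neighbors. The interference that crosses clusters biases the difference-in-means estimator of the total treatment effect, and adding more clusters of the same kind does not remove this bias.

Randomized saturation designs (Hudgens and Halloran, 2008; Baird et al., 2018) offer more freedom. Each cluster first receives a treatment proportion at random, and that proportion of its units is then treated. Equal proportions give the stratified design, and proportions in $\{0,1\}$ give the cluster-based design.

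Cai et al. (2022) optimize over this family under a linear model of interference. They find that intermediate proportions can reduce the variance but not the bias. By their Corollary 8, with $M$ clusters and nonnegative spillovers, the cluster-based design is least biased once a share $1/M$ of the interference lies within clusters. A random clustering already achieves this share.

Other results point the same way. Eckles et al. (2017, Theorem 2.1) prove that cluster randomization is no more biased than independent assignment under monotone linear outcomes. Pouget-Abadie et al. (2018) use monotonicity to determine the sign of the bias and to compare clusterings. Viviano et al. (2026) allow Lipschitz nonlinear responses. They show that a linear response is least favorable for cluster designs, and that saturation designs have larger worst-case bias (their Lemma 3.1 and Appendix C.3). The minimax theories of Kandiros et al. (2026) and Karwa and Airoldi (2026) also compare designs through their worst cases. Such results do not say which design is best for a given nonlinear population, which is the question faced by an experimenter who tunes the design to a model.

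### Our contribution

We compare the cluster-based design with the best randomized saturation design on the same population. We assume that treating a neighbor never lowers an outcome, and that the size of this effect varies by at most a factor $\Lambda$ with the other treatments. The table summarizes the results for many large clusters of equal size, with half of the units treated. Each row adds an assumption to the row above it, and $q\in(0,1)$ is the within-cluster share of interference.

| Model | Sharp cut-off for optimality of the cluster-based design | Largest factor by which the bias can be reduced |
|---|---|---|
| Monotone | $q=\frac{\Lambda-1}{\Lambda+1}$ | $\max\{1,(1-q)(\Lambda+1)/2\}$ |
| Additive direct effect | the same | exactly $R$ in (3), where $R\sim\sqrt\Lambda/2$ |
| Anonymous spillover | the same | at most $R$; at least $(\frac14-o(1))\sqrt\Lambda$ if $q>\frac12$ |
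| Convex or concave spillover | $\frac{\Lambda-1}{3\Lambda+1}<\frac13$, required of every unit | at most $2$ |

The better-than-random rule is therefore special to linear interference. For monotone responses, no fixed share below one guarantees that the cluster-based design is optimal, or even within a constant factor of optimal. For convex or concave responses, one third is enough. To our knowledge, these are the first sharp comparisons of the cluster-based design with all saturation designs on a common population under nonlinear cross-cluster interference.

The proofs use couplings and two classical ideas: the convex comparison of bounded variables with Bernoulli variables (Hoeffding, 1963), and directional derivatives in the design measure (Kiefer, 1974). The parameter $\Lambda$ is analogous to the curvature of a set function (Conforti and Cornuéjols, 1984).

Section 2 states the results for the four models. Section 3 discusses their practical meaning and their limits. Proofs are in the appendices.

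## 2 Randomized Saturation Designs

### 2.1 Definitions

There are $N=Mn$ units in $M\ge2$ clusters of size $n\ge2$. Unit $i$ has potential outcome $Y_i(z)$ under the assignment $z\in\{0,1\}^N$. We fix the treated fraction $p\in(0,1)$, and assume that $pM$ and $pn$ are integers.

**Definition 1.** Let $\Pi$ be the set of vectors $\pi\in\{0,\frac1n,\dots,1\}^M$ with average $p$. The *randomized saturation design* with vector $\pi\in\Pi$ matches the entries of $\pi$ to the clusters by a uniformly random permutation. Independently in each cluster, it then treats a uniformly random subset containing the assigned proportion of the units.

This is the permutation-based design of Cai et al. (2022). The estimand, the difference-in-means estimator and its bias are

$$
TTE=\frac1N\sum_i\big(Y_i(\mathbf 1)-Y_i(\mathbf 0)\big),\qquad
\hat\tau=\frac1N\sum_i\frac{Z_i-p}{p(1-p)}Y_i(Z),\qquad
b(\pi)=TTE-\mathbb E[\hat\tau].
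$$

We write $b_{\rm cl}$ for the bias of the cluster-based design.

**Assumption 2.** Fix $\Lambda>1$. We consider three nested models.

(a) *(Monotone interference)* There are weights $w_{ik}\ge0$ such that, for all $k\ne i$, switching $z_k$ from $0$ to $1$ increases $Y_i(z)$ by an amount in $[w_{ik},\Lambda w_{ik}]$, whatever the other coordinates of $z$.

(b) *(Additive direct effect)* Part (a) holds, and for some $\beta_i$ the difference $Y_i(z)-\beta_iz_i$ does not depend on $z_i$.

(c) *(Anonymous spillover)* We have $Y_i(z)=\alpha_i+\beta_iz_i+\gamma_if_i(\rho_i)$, where $\gamma_i\ge0$ and $\rho_i$ is the treated fraction of a nonempty neighborhood $\mathcal N_i\not\ni i$. All difference quotients of $f_i:[0,1]\to\mathbb R$ lie in $[1,\Lambda]$.

Part (c) implies part (b), with $w_{ik}=\gamma_i/|\mathcal N_i|$ for $k\in\mathcal N_i$ and $w_{ik}=0$ otherwise. Taking $f_i(\rho)=\rho$ gives the linear model of Cai et al. (2022) with nonnegative spillovers. Spillovers that are all nonpositive are covered by changing the sign of the outcomes.

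Let $q_i$ and $r_i$ be the sums of $w_{ik}$ over $k$ inside and outside the cluster of $i$. Let $q$ and $r$ be their averages over units. We rescale the outcomes so that $q+r=1$, and we assume $0<q<1$. In the notation of Cai et al., $q=\gamma'/\bar\gamma$. We set

$$
\omega=\frac qr,\qquad \kappa=2p(1-p)(\Lambda-1),\qquad \mu=\frac M{M-1},\qquad \nu=\frac n{n-1}.
$$

Under Assumption 2(a), every design has $b(\pi)\ge r>0$ (Appendix A.1), so ratios of biases are well defined. A *sequence of populations* always has $M,n\to\infty$ with $p$, $q$ and $\Lambda$ fixed.

### 2.2 Bias under monotone interference

In the most general model, the comparison can be made exactly in finite samples.

**Theorem 3.** *Under Assumption 2(a), every $\pi\in\Pi$ satisfies*

$$
\frac{b_{\rm cl}}{b(\pi)}\le\max\left\{1,\ \frac{\mu(1+\kappa)}{1+\nu\omega}\right\}.\tag{1}
$$

*For all $M,n,p,q,\Lambda$, some population and some design attain equality. Hence the cluster-based design minimizes the bias for all populations with these parameters if and only if*

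$$
\nu\omega\ \ge\ \frac{1+M\kappa}{M-1}.\tag{2}
$$

As $\Lambda\downarrow1$, condition (2) becomes the better-than-random rule $q\ge1/M$, apart from the finite-cluster correction $\nu$. For fixed $\Lambda>1$, it tends to $\omega\ge\kappa$ as $M,n\to\infty$. For instance, when $p=1/2$ and marginal spillovers vary by a factor of three, half of the interference must lie within clusters.

### 2.3 Bias under an additive direct effect

When (2) fails, equality in (1) is attained by the stratified design, in a population where spillovers interact with the unit's own treatment. With an additive direct effect, the stratified design recovers none of the spillover. Any substantial improvement must then come from intermediate designs.

Our main theorem gives the exact size of this improvement. Let $p_+=\max\{p,1-p\}$ and $p_-=1-p_+$. Define

$$
\psi(\sigma)=\frac{p_-\sigma}{1-p_+\sigma},\qquad
\sigma_0=\min\left\{1,\frac{\omega}{2p(1-p)+p_+\omega}\right\},
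$$

$$
R=\max_{0\le\sigma\le\sigma_0}\ \frac{1+\kappa\sigma}{1+\omega\sigma+\kappa\sigma\psi(\sigma)}.\tag{3}
$$

**Theorem 4.**

*(a) Under Assumption 2(b), every $\pi\in\Pi$ satisfies*

$$
\frac{b_{\rm cl}}{b(\pi)}\le R+\frac{3\Lambda}{M-1}.
$$

*(b) For all $\Lambda>1$ and rational $p,q\in(0,1)$, there are a sequence of populations satisfying Assumption 2(b) and a sequence of designs such that $b_{\rm cl}/b(\pi)\to R$.*

*(c) We have $R>1$ if and only if $\omega<\kappa$. Moreover, $R\le1+\sqrt{p_+(\Lambda-1)/2}$. For fixed $p$ and $q$, $R\sim\sqrt{p_+\Lambda/2}$ as $\Lambda\to\infty$.*

The leading term of $R$ does not depend on $q$. Keeping 99% of the interference within clusters therefore does not protect the cluster-based design from an unbounded relative loss.

For $p\ge1/2$, the extremal design uses two proportions in the limit: $1$ and $p\sigma$, where $\sigma$ is the maximizer in (3). For large $\Lambda$, the second proportion is of order $\Lambda^{-1/2}$. For $p<1/2$, treatment and control exchange roles.

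### 2.4 Bias under anonymous interference

The populations in Theorem 4(b) distinguish neighbors by their cluster. The cut-off and the order $\sqrt\Lambda$ remain sharp when outcomes depend only on the fraction of treated neighbors.

**Theorem 5.** *Let $p,q\in(0,1)$ be rational. In each case below there is a sequence of populations satisfying Assumption 2(c), on undirected regular graphs, with a common response function and $q_i=q$, $r_i=r$ for all $i$.*

*(a) If $\omega<\kappa$, the sequence admits designs with $\lim b(\pi)<\lim b_{\rm cl}$.*

*(b) If $q>1/2$, the sequence admits designs with*

$$
\lim\frac{b_{\rm cl}}{b(\pi)}=\left(\tfrac12+o(1)\right)\sqrt{p(1-p)\Lambda},
$$

*where $o(1)$ refers to $\Lambda\to\infty$.*

The next example shows the mechanism of part (b) in the limiting case of a response with flat pieces.

**Example 6** (A threshold response). Let $p=1/2$ and arrange the clusters in pairs. Each unit has two thirds of its neighbors in its own cluster and the rest in the partner cluster. Its outcome is $0$ for $\rho\le2/3$, is $1$ for $\rho\ge0.7$, and is linear in between. Thus $TTE=1$. As the number of clusters and the degrees grow, the biases have the following limits.

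- The stratified design has bias $1$, since almost no unit reaches the threshold.
- The cluster-based design has bias $1/2$, since a treated cluster responds only when its partner is also treated.
- Treating $4/9$ of the clusters fully, and 10% of each remaining cluster, gives bias $1/9$. Every fully treated cluster now responds and no other cluster does. Only $1/9$ of the treated units lie outside the fully treated clusters.

### 2.5 Bias under convex or concave interference

The response in Example 6 is S-shaped. If returns to exposure are everywhere increasing or everywhere diminishing, a much weaker clustering suffices. Define

$$
\kappa_{\rm cx}=\frac{p(1-p)(\Lambda-1)}{1+p(\Lambda-1)}<1-p,\qquad
\delta_M=\frac{2\Lambda}{p(1-p)\sqrt M}.
$$

**Theorem 7.** *Suppose that Assumption 2(c) holds and every $f_i$ is convex.*

*(a) If $q_i\ge\kappa_{\rm cx}r_i$ for every unit, then $b_{\rm cl}\le b(\pi)+\delta_M$ for all $\pi\in\Pi$.*

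*(b) For every clustering, $(1-p)b_{\rm cl}\le b(\pi)+\delta_M$ for all $\pi\in\Pi$.*

*(c) If $p,q$ are rational and $\omega<\kappa_{\rm cx}$, the conclusion of Theorem 5(a) holds with a convex response function.*

*The same statements hold for concave responses, with $p$ and $1-p$ exchanged.*

For $p=1/2$ we have $\kappa_{\rm cx}<1/2$, and $\kappa_{\rm cx}\to1/2$ as $\Lambda\to\infty$. It is thus enough that each unit has one third of its neighbors in its own cluster, and no smaller constant works for all $\Lambda$. No assumption is made on the degrees, or on how the other neighbors are spread among clusters.

### 2.6 Extensions

In the sequences constructed for Theorems 4, 5 and 7, the variance of $\hat\tau$ tends to zero under both designs (Lemma 11). The ratios of mean squared errors therefore converge to the squared ratios of biases. For $p=1/2$, the limit in Theorem 4(b) is asymptotic to $\Lambda/4$, and in Example 6 it is $81/4$.

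The lower bounds on $b(\pi)$ extend to mixtures of designs, because the bias is linear in the design. They thus cover every design that treats $pN$ units and is invariant under permutations of the clusters and of the units within each cluster.

Cai et al. (2022) optimize the variance over symmetric vectors $\pi$. For the bias, this restriction has a cost. If $p=1/2$ and $\pi$ is symmetric about $1/2$, Theorem 4(a) holds with $1+\sqrt{(\Lambda-1)/8}$ in place of $R$ (Appendix B.1). Asymptotically, this is smaller than $R$ by a factor $\sqrt2$.

Finally, the improvement requires knowledge of the response function, even when the graph is known.

**Proposition 8.** *Fix rational $p\in(0,1)$ and $q\in(1/2,1)$. There is $c>0$ such that the following holds for all large $\Lambda$. For arbitrarily large $M$ and $n$, there are two populations satisfying Assumption 2(c), with the same graph and weights, such that every $\pi\in\Pi$ has*

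$$
b(\pi)\ge c\sqrt\Lambda\,\min_{\pi'\in\Pi}b(\pi')
$$

*in at least one of them.*

Together with Theorem 4, this shows that the cluster-based design has the best possible order of relative loss, as $M\to\infty$, among saturation designs chosen without knowing the response.

## 3 Conclusion and Practical Considerations

Whether cluster-based assignment minimizes bias depends on the shape of the response as well as on the clustering. Suppose that half of the units are treated, direct effects are additive, and spillovers are anonymous, monotone, and convex or concave. An experimenter with many clusters can then check the one-third condition on the graph alone. If it holds, other saturation designs can reduce the bias only by a vanishing amount.

If the response has a threshold, a good clustering gives no such guarantee. Treating a few units in each control cluster may remove most of the bias, but the right proportion depends on where the threshold lies.

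Two constants remain open. In the anonymous model with $p=1/2$ and $q>1/2$, the leading constants of our upper and lower bounds differ by a factor of two. We also do not claim that the factor $1-p$ in Theorem 7(b) is sharp. All results concern the difference-in-means estimator and a randomized first stage. They do not cover deterministic saturation designs, or estimators that discard units near cluster boundaries (Leung, 2025).

## A Analysis under Monotone Interference

### A.1 Notation and two lemmas

Order the entries so that $\pi_1\ge\dots\ge\pi_M$. A cluster has *rank* $j$ if it receives $\pi_j$. Put $m=pM$ and

$$
a=\frac1M\sum_{j>m}\pi_j=\frac1M\sum_{j\le m}(1-\pi_j),\qquad
\sigma=\frac a{p(1-p)},\qquad
s=\frac{\sum_j\pi_j(1-\pi_j)}{Mp(1-p)}.
$$

Then $\operatorname{Var}[\pi]=p(1-p)(1-s)$. The cluster-based design has $s=0$, and the stratified design has $s=1$.

By *reflection* we mean replacing $Y_i(z)$, $\pi$ and $p$ by $-Y_i(\mathbf 1-z)$, $\mathbf 1-\pi$ and $1-p$. Reflection preserves Assumption 2, the bias, and the numbers $a,\sigma,s$. It exchanges convex and concave responses.

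Write

$$
Y_i(z)=\beta_iz_i+\sum_{k\ne i}w_{ik}z_k+(\Lambda-1)g_i(z),
$$

taking $\beta_i=0$ if only Assumption 2(a) is imposed. The increments of $g_i$ in coordinate $k\ne i$ lie in $[0,w_{ik}]$. Under Assumption 2(b), $g_i$ does not depend on $z_i$. Define

$$
\Delta_i=\mathbb E[g_i(\mathbf 1)-g_i(Z)\mid Z_i=1]+\mathbb E[g_i(Z)-g_i(\mathbf 0)\mid Z_i=0]\ \ge0.
$$

Let $\Delta_i^{\rm cl}$ be its value under the cluster-based design. Bars denote averages over units.

Since $\mathbb P(Z_i=1)=p$, the expectation of $\hat\tau$ is the average of $\mathbb E[Y_i\mid Z_i=1]-\mathbb E[Y_i\mid Z_i=0]$. The term $\beta_iz_i$ causes no bias. The term $w_{ik}z_k$ contributes

$$
w_{ik}\frac{\mathbb P(Z_i=1,Z_k=0)}{p(1-p)}.
$$

The fraction equals $\nu s$ when $i$ and $k$ share a cluster, and $1+(1-s)/(M-1)$ otherwise. Therefore

$$
b(\pi)=(1-s)\mu r+s(r+\nu q)+(\Lambda-1)\bar\Delta\ \ge\ r+qs+(\Lambda-1)\bar\Delta.\tag{4}
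$$

**Lemma 9.** *For every $\pi\in\Pi$:*

*(a) $Ma+\sum_{j>m}\pi_j(\pi_m-\pi_j)\le Mp(1-p)s$. In particular, $\sigma\le s\le1$.*

*(b) $M^{-1}\sum_j(\pi_j-p)_+\le p(1-p)(1-\psi(\sigma))$.*

*Proof.* For (a), add the two relations

$$
\sum_{j\le m}\pi_j(1-\pi_j)\ge\pi_mMa=\sum_{j>m}\pi_j\pi_m,\qquad
\sum_{j>m}\pi_j(1-\pi_j)=Ma-\sum_{j>m}\pi_j^2.
$$

For (b), let

$$
e=\frac1M\sum_j\min\left\{\frac{\pi_j}p,\frac{1-\pi_j}{1-p}\right\}
=1-\frac{\sum_j(\pi_j-p)_+}{Mp(1-p)}.
$$

We must show that $e\ge\psi(\sigma)$. Choose $\theta\in[\pi_{m+1},\pi_m]$. By reflection, we may assume $\theta\le p$.

For $j>m$ the minimum is $\pi_j/p$, so these ranks contribute $a/p$ to $e$. For $j\le m$, both arguments of the minimum are at least $\theta(1-\pi_j)/(p(1-\theta))$. These ranks contribute at least $a\theta/(p(1-\theta))$. Also, $\theta$ is at least the average of $\pi_{m+1},\dots,\pi_M$, which is $p\sigma$. Thus

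$$
e\ge\frac a{p(1-\theta)}\ge\frac{(1-p)\sigma}{1-p\sigma}\ge\psi(\sigma).
$$

The last step holds because $(1-c)\sigma/(1-c\sigma)$ is nonincreasing in $c\in(0,1)$. ∎

Fix a unit $i$. Let $\mathcal C$ be its cluster and $J$ the rank of $\mathcal C$. For $z\in\{0,1\}$, let $F^z=\mathbb E[g_i(Z)\mid Z_i=z]$ under the cluster-based design. Under the design $\pi$, let

$$
G_j^z=\mathbb E[g_i(z\mathbf 1_{\mathcal C},Z_{-\mathcal C})\mid J=j].
$$

This is the expected response after all treatments in $\mathcal C$ are reset to $z$.

**Lemma 10.** *For every rank $j$,*

$$
G_j^1\le F^1+r_i\frac{Ma+(\pi_m-\pi_j)_+}{M-1},\qquad
G_j^0\ge F^0-r_i\frac{Ma+(\pi_j-\pi_{m+1})_+}{M-1}.
$$

*Proof.* Condition on $J=j$. Let $B$ be the assignment that treats $\mathcal C$ and the $m-1$ other clusters with the smallest ranks. Then $B$ has the law of the cluster-based assignment given that $\mathcal C$ is treated. The bounds on the increments give

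$$
g_i(\mathbf 1_{\mathcal C},Z_{-\mathcal C})-g_i(B)\le\sum_{k\notin\mathcal C}w_{ik}Z_k(1-B_k).
$$

For $k\notin\mathcal C$, the rank of the cluster of $k$ is uniform on the $M-1$ ranks other than $j$. The proportions at the ranks that $B$ leaves untreated sum to $Ma$ if $j\le m$, and to $Ma+\pi_m-\pi_j$ if $j>m$. Taking expectations proves the first inequality. The second follows by reflection. ∎

### A.2 Proof of Theorem 3

Given $J$, the assignments inside and outside $\mathcal C$ are independent. Monotonicity then gives $\mathbb E[g_i\mid J=j,Z_i=1]\le G_j^1$. Moreover, $\mathbb P(J=j\mid Z_i=1)=\pi_j/m\le\pi_j$. By Lemmas 10 and 9(a),

$$
\mathbb E[g_i\mid Z_i=1]\le F^1+\frac{r_i}{M-1}\Big(Ma+\sum_{j>m}\pi_j(\pi_m-\pi_j)\Big)\le F^1+\mu r_ip(1-p)s.
$$

By reflection, $\mathbb E[g_i\mid Z_i=0]\ge F^0-\mu r_ip(1-p)s$. Hence $\Delta_i^{\rm cl}\le\Delta_i+2\mu r_ip(1-p)s$, and

$$
b_{\rm cl}\le(1-s)\mu r+s\mu r(1+\kappa)+(\Lambda-1)\bar\Delta.
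$$

Comparing the three nonnegative terms with those in (4) proves (1).

If the right side of (1) is $1$, the cluster-based design attains it. Otherwise, arrange the clusters in a cycle. Let each unit put weight $q/(n-1)$ on every other unit of its own cluster, and weight $r/n$ on every unit of the next cluster. With $V$ the treated fraction of the next cluster, set

$$
g_i=r\min\{V,p\}\ \text{ if }z_i=1,\qquad g_i=r\max\{V,p\}\ \text{ if }z_i=0.
$$

The stratified design has $V=p$ and $\Delta_i=0$, so its bias is $r+\nu q$. The cluster-based design has $\mathbb P(V=0\mid Z_i=1)=\mu(1-p)$ and $\mathbb P(V=1\mid Z_i=0)=\mu p$. Thus $\Delta_i^{\rm cl}=2\mu rp(1-p)$ and $b_{\rm cl}=\mu r(1+\kappa)$, which gives equality.

Condition (2) is a rearrangement of $\mu(1+\kappa)\le1+\nu\omega$. ∎

## B Analysis under an Additive Direct Effect

### B.1 Proof of Theorem 4(a) and (c)

Write $\psi=\psi(\sigma)\in[0,1]$. Fix a unit $i$ and define

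$$
h=g_i(\mathbf 1)-g_i(\mathbf 0),\qquad S=\frac{\mathbb E[(Z_i-p)g_i(Z)]}{p(1-p)},\qquad F=F^1-F^0.
$$

Then $\Delta_i=h-S$ and $\Delta_i^{\rm cl}=h-F$. Let $G_j=\mathbb E[g_i\mid J=j]$, let $\Omega=\max_jG_j-\min_jG_j\le h$, and let $\epsilon_i=3r_i/(M-1)$.

*Step 1: two upper bounds on $S$.* Given $J=j$, the other treated units of $\mathcal C$ form a uniform subset. Its size is $n\pi_j-1$ if $Z_i=1$, and $n\pi_j$ if $Z_i=0$. Since $g_i$ is nondecreasing and does not depend on $z_i$, we get $\operatorname{Cov}(Z_i,g_i\mid J)\le0$. Consequently,

$$
S\le\frac{\operatorname{Cov}(\pi_J,G_J)}{p(1-p)}.
$$

This covariance is at most $\Omega M^{-1}\sum_j(\pi_j-p)_+$. By Lemma 9(b),

$$
S\le(1-\psi)\Omega\le(1-\psi)h,\qquad\text{and hence}\qquad\Delta_i\ge\psi h.\tag{5}
$$

Next let $\pi_j\ge\pi_{j'}$. Generate the second stage by treating an initial segment of a random ordering of each cluster. Start from a draw with $J=j'$ and exchange ranks $j$ and $j'$, keeping the orderings. Each unit of $\mathcal C$ switches to treatment with probability $\pi_j-\pi_{j'}$, and all other switches are to control. Thus $G_j-G_{j'}\le q_i(\pi_j-\pi_{j'})$. Since

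$$
\operatorname{Cov}(\pi_J,G_J)=\frac1{2M^2}\sum_{j,j'}(\pi_j-\pi_{j'})(G_j-G_{j'})\le q_i\operatorname{Var}[\pi],
$$

we obtain

$$
S\le q_i(1-s)\le q_i(1-\sigma).\tag{6}
$$

*Step 2: two lower bounds on $F$.* We have $G_j^0\le G_j\le G_j^1$ and $a\le1/4$. Lemma 10 therefore gives

$$
F\ge\Omega-2r_i\frac{Ma+1}{M-1}\ge\Omega-2r_ia-\epsilon_i.
$$

Now take a cluster-based assignment with $\mathcal C$ in control, and exchange the status of $\mathcal C$ with that of a uniformly chosen treated cluster. The result has the law of the cluster-based assignment with $\mathcal C$ treated. The cluster that loses treatment is uniform on the other $M-1$ clusters. Hence $F\ge-r_i/(M-1)\ge-\epsilon_i$.

*Step 3: the improvement for one unit.* Averaging the two bounds of Step 2 with weights $1-\psi$ and $\psi$ gives $F\ge(1-\psi)(\Omega-2r_ia)-\epsilon_i$. Together with (5) and $F\ge-\epsilon_i$, this yields

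$$
\Delta_i^{\rm cl}-\Delta_i=S-F\le y_i+\epsilon_i,\qquad y_i:=\min\{S_+,\ 2r_ia(1-\psi)\}.\tag{7}
$$

By (5), $y_i\le(1-\psi)h$, so $(1-\psi)\Delta_i\ge\psi y_i$. By (6), $y_i\le q_i(1-\sigma)$.

*Step 4: averaging over units.* Suppose first that $\sigma<1$, and define $\xi\ge0$ by

$$
\bar y=2p(1-p)\,r\,\xi\,(1-\psi).
$$

The definition of $y_i$ gives $\xi\le\sigma$. Since $\bar y\le q(1-\sigma)$ and $1-\psi=(1-\sigma)/(1-p_+\sigma)$,

$$
2p(1-p)\xi\le\omega(1-p_+\sigma)\le\omega(1-p_+\xi).
$$

Thus $\xi\le\sigma_0$. By Step 3, $U:=(\Lambda-1)\bar\Delta-\kappa r\xi\psi$ is nonnegative. If $\sigma=1$, then $\bar y=0$, and the same statements hold with $\xi=0$.

The function $\psi(\cdot)$ is increasing and $\xi\le\sigma\le s$. So (4) and (7) give

$$
b(\pi)\ge r\big(1+\omega\xi+\kappa\xi\psi(\xi)\big)+U,\qquad
b_{\rm cl}\le r(1+\kappa\xi)+U+\frac{3\Lambda r}{M-1}.
$$

Since $R\ge1$ and $b(\pi)\ge r$, part (a) follows.

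*Part (c).* The fraction in (3) exceeds $1$ exactly when $\sigma>0$ and $\kappa(1-\psi(\sigma))>\omega$. Such a $\sigma\le\sigma_0$ exists if and only if $\kappa>\omega$. Since $\psi(\sigma)\ge p_-\sigma$, the fraction is at most

$$
1+\frac{\kappa\sigma}{1+\kappa p_-\sigma^2}\le1+\frac12\sqrt{\frac\kappa{p_-}}=1+\sqrt{\frac{p_+(\Lambda-1)}2}.
$$

The choice $\sigma=(\kappa p_-)^{-1/2}$ is admissible for large $\Lambda$ and gives the matching asymptotic lower bound. ∎

*Symmetric vectors.* If $p=1/2$ and $\pi$ is symmetric, the quantity $e$ in Lemma 9 equals $4a=\sigma$. The argument above then applies with $\psi(\sigma)=\sigma$, omitting the bound $\xi\le\sigma_0$. The claim in Section 2.6 follows from $(1+\kappa\xi)/(1+\kappa\xi^2)\le1+\sqrt\kappa/2$.

### B.2 A family of populations

All remaining constructions use the following graph. Fix $K\ge1$ and rational $p,q$. Let $M,n\to\infty$ through values for which $M/(K+1)$, $pM$, $pn$, $qn/2$ and $rn/K$ are integers.

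Divide the clusters into blocks of $K+1$. Put a $qn$-regular graph in each cluster, and an $(rn/K)$-regular bipartite graph between any two clusters of the same block. Circulant graphs provide both. Every unit has degree $n$.

Let $V_{i0}$ be the treated fraction of the neighbors of $i$ in its own cluster. Let $V_{i1},\dots,V_{iK}$ be the corresponding fractions in the other clusters of its block, taken in a fixed order. For a Lipschitz function $\Phi$, set $Y_i=\Phi(V_{i0},\dots,V_{iK})$.

For a finitely supported distribution $D$ on $[0,1]$ with mean $p$, define

$$
\mathcal S(D;\Phi)=\frac{\mathbb E[(X_0-p)\Phi(X_0,\dots,X_K)]}{p(1-p)},\qquad X_0,\dots,X_K\ \text{i.i.d. with law }D.
$$

We write $D_0$ for the Bernoulli$(p)$ distribution, which corresponds to the cluster-based design.

**Lemma 11.** *There are vectors $\pi\in\Pi$ whose empirical distributions converge to $D$. Along any such sequence, $\hat\tau\to\mathcal S(D;\Phi)$ in $L^2$. In particular, $b(\pi)\to\Phi(\mathbf 1)-\Phi(\mathbf 0)-\mathcal S(D;\Phi)$.*

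*Proof.* Round the probabilities of $D$ to multiples of $1/M$ and its support points to multiples of $1/n$. The average can then be restored to $p$ by changes of total size $o(M)$. This gives the vectors.

Given the first stage, $V_{il}$ is the mean of a sample without replacement whose size tends to infinity. It is therefore within $o(1)$ in $L^2$ of the proportion assigned to the relevant cluster. Replacing each $V_{il}$ by that proportion changes $\hat\tau$ by $o(1)$ in $L^2$.

After the replacement, $\hat\tau$ is an average over blocks of a bounded continuous function of the proportions in the block. The $2(K+1)$ proportions in two distinct blocks converge in law to independent draws from $D$. So the mean tends to $\mathcal S(D;\Phi)$ and the variance tends to zero. ∎

Except in Example 6, we take

$$
\Phi(v)=\rho+(\Lambda-1)g(v),\qquad\rho=qv_0+\frac rK\sum_{l=1}^Kv_l.
$$

Here $g$ is nondecreasing, $q$-Lipschitz in $v_0$, and $(r/K)$-Lipschitz in each other coordinate. Assumption 2(b) then holds with weight $1/n$ on each edge. If $g$ is a nondecreasing $1$-Lipschitz function of $\rho$, Assumption 2(c) holds with $\gamma_i=1$.

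Write $s(D)=\mathbb E[X_0(1-X_0)]/(p(1-p))$ and $\Delta(D)=g(\mathbf 1)-g(\mathbf 0)-\mathcal S(D;g)$. The limiting bias is

$$
r+q\,s(D)+(\Lambda-1)\Delta(D).\tag{8}
$$

### B.3 Proof of Theorem 4(b)

If $R=1$, use the cluster-based design. Otherwise the maximizer $\sigma$ in (3) lies in $(0,1)$. By reflection, assume $p\ge1/2$.

Put $x=p\sigma$ and $a=(1-p)x$. Let $D^\sigma$ have mass $(1-p)/(1-x)$ at $x$ and the remaining mass at $1$. This distribution has mean $p$, and

$$
s(D^\sigma)=\sigma,\qquad
1-\frac{\mathbb E[(X_0-p)\mathbb I\{X_0=1\}]}{p(1-p)}=\frac{(1-p)\sigma}{1-p\sigma}.\tag{9}
$$

Define three nondecreasing functions:

$$
A_0=q\Big(v_0-\frac{1+x}2\Big),\qquad
A_-=\frac rK\sum_{l=1}^K\big[(v_l-x)_+-p(1-x)\big],\qquad
A_+=\frac rK\sum_{l=1}^K\big[\min\{v_l,x\}-px\big].
$$

Let $g$ be their median, truncated to $[-ra,ra]$. Medians and truncation preserve monotonicity and the coordinatewise Lipschitz bounds, so $g$ is admissible.

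The constraint $\sigma\le\sigma_0$ gives $q(1-x)/2\ge ra$. Thus $A_0\ge ra$ when $v_0=1$, and $A_0\le-ra$ when $v_0\le x$. Also $A_+(\mathbf 1)=ra$ and $A_+(\mathbf 0)=-rpx\le-ra$. Hence $g(\mathbf 1)-g(\mathbf 0)=2ra$.

Now let $K\to\infty$ and apply the law of large numbers.

- Under $D_0$, both $A_-$ and $A_+$ tend to $0$ in probability. The median lies between them, so $g\to0$ and $\Delta(D_0)\to2ra$.
- Under $D^\sigma$, we have $A_+=ra$ and $A_-\to-ra$ in probability. So $g\to ra$ on $\{X_0=1\}$ and $g\to-ra$ on $\{X_0=x\}$. By (9), $\Delta(D^\sigma)\to2ra\,\psi(\sigma)$.

Since $2a(\Lambda-1)=\kappa\sigma$, the two limiting biases in (8) tend to $r(1+\kappa\sigma)$ and $r(1+\omega\sigma+\kappa\sigma\psi(\sigma))$. Their ratio is $R$. Taking $M$ and $n$ large enough for each $K$ gives the required sequence. ∎

## C Analysis under Anonymous Interference

### C.1 Proof of Theorem 5

*Part (a).* We perturb the cluster-based design. For $x\in(0,1)$ and small $\varepsilon>0$, the measure

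$$
D_\varepsilon=D_0+\varepsilon\big(\delta_x-(1-x)\delta_0-x\delta_1\big)
$$

is a probability distribution with mean $p$. Here $\delta_x$ denotes a point mass.

Let $g$ be a function of $\rho$, and put $w=r/K$. Let $T\sim w\,\mathrm{Bin}(K,p)$ and $T'\sim w\,\mathrm{Bin}(K-1,p)$. Define

$$
\Gamma(v)=\mathbb E\,g(qv+T),\qquad H(y)=g(y+wx)-(1-x)g(y)-xg(y+w).
$$

The quantity $\mathcal S(D_\varepsilon;g)$ is a polynomial in $\varepsilon$. Perturbing one coordinate at a time gives

$$
\frac{d}{d\varepsilon}\mathcal S(D_\varepsilon;g)\Big|_{0}
=-\frac{x(1-p)[\Gamma(1)-\Gamma(x)]+p(1-x)[\Gamma(x)-\Gamma(0)]}{p(1-p)}
+K\,\mathbb E\big[H(q+T')-H(T')\big].\tag{10}
$$

The first term comes from $X_0$ and the second from $X_1,\dots,X_K$. For the linear function $\rho$, the derivative is $-qx(1-x)/(p(1-p))$. By Lemma 11, it suffices to make the derivative positive for $\Phi=\rho+(\Lambda-1)g$.

Take $x=1/2$. Choose $\eta>0$ and $K$ with $2\eta+w<q$, and let

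$$
I=\{j\in\{0,\dots,K-1\}:|jw-pr|\le\eta\}.
$$

For $j\in I$, give $g$ slope $1$ on the second half of $[jw,(j+1)w]$ and on the first half of $[q+jw,q+(j+1)w]$. Give it slope $0$ elsewhere. The two families of intervals are disjoint.

The total increase of $g$ is at most $2\eta+w$. So the first term of (10) is at least $-(2\eta+w)/(2p(1-p))$.

We always have $|H|\le w/4$. For $j\in I$, we have $H(q+jw)=w/4$ and $H(jw)=-w/4$. The second term of (10) is therefore at least

$$
\frac r2\Big(2\,\mathbb P(|T'-pr|\le\eta)-1\Big),
$$

which tends to $r/2$ as $K\to\infty$. Taking $\eta$ small and then $K$ large, our lower bound on the derivative for $\Phi$ comes arbitrarily close to

$$
-\frac q{4p(1-p)}+\frac{(\Lambda-1)r}2=\frac{\kappa r-q}{4p(1-p)}>0.
$$

*Part (b).* Take $K=1$, $\sigma_*=(p(1-p)\Lambda)^{-1/2}$ and $x=p\sigma_*$. Since $q>r$, for large $\Lambda$ we have $\sigma_*<1$ and $qx+r\le q$. Let

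$$
g(\rho)=\min\{(\rho-q)_+,\ rx\}.\tag{11}
$$

Under $D_0$, $g=rx\,\mathbb I\{X_0=X_1=1\}$, so $\Delta(D_0)=(1-p)rx$. Under $D^{\sigma_*}$, $g=rx\,\mathbb I\{X_0=1\}$. The identities (9) hold for every $p$. By (8), the limiting ratio of biases is

$$
\frac{1+(\Lambda-1)p(1-p)\sigma_*}{1+\omega\sigma_*+(\Lambda-1)p(1-p)\sigma_*^2/(1-p\sigma_*)}.\tag{12}
$$

As $\Lambda\to\infty$, the numerator is asymptotic to $\sqrt{p(1-p)\Lambda}$ and the denominator tends to $2$. ∎

Example 6 is the same calculation with $p=1/2$, $q=2/3$, $x=1/10$ and $\Phi=g/(rx)$.

### C.2 Proof of Theorem 7

We first pass to the design that draws the cluster proportions independently from the empirical distribution of $\pi$, with the same second stage. Under that design, let

$$
S_i^\circ=\mathbb E[f_i(\rho_i)\mid Z_i=1]-\mathbb E[f_i(\rho_i)\mid Z_i=0],\qquad
b^\circ(\pi)=\frac1N\sum_i\gamma_i\big(f_i(1)-f_i(0)-S_i^\circ\big).
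$$

**Lemma 12.** *Under Assumption 2(c), $|b(\pi)-b^\circ(\pi)|\le\delta_M/2$.*

*Proof.* Draw the independent proportions. Arrange the entries of $\pi$ in the same order, breaking ties at random. This gives a uniformly random permutation of $\pi$.

The average absolute difference between the two vectors is the $L^1$ distance between their empirical distribution functions. At each point, these functions differ by a centered variable with variance at most $1/(4M)$. The expected distance is thus at most $1/(2\sqrt M)$.

Use common random orderings within clusters for the second stage. By symmetry, each unit has different treatments under the two designs with probability at most $1/(2\sqrt M)$. Since $f_i$ is $\Lambda$-Lipschitz, the two expectations of $(Z_i-p)(f_i(\rho_i)-f_i(0))$ differ by at most $\Lambda/\sqrt M$. Divide by $p(1-p)$ and average over units, using $\bar\gamma=q+r=1$. ∎

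It now suffices to prove (a) and (b) for $b^\circ$ without a remainder, one unit at a time. Fix a unit $i$ with $\gamma_i>0$, and write $f=f_i$.

Let $c_0$ be the share of its neighbors in its own cluster. Let $c_1,c_2,\dots$ be the positive shares in the other clusters. Let $V_l$ be the treated fraction of its neighbors in cluster $l$. Then

$$
\rho_i=c_0V_0+W,\qquad W=\sum_{l\ge1}c_lV_l.
$$

If $c_0=0$, the terms involving $V_0$ are absent.

For each $l\ge1$, let $B_l$ be the treatment of a uniformly chosen neighbor in cluster $l$, and set $T=\sum_{l\ge1}c_lB_l$. The $B_l$ are independent Bernoulli$(p)$ variables, independent of the assignment in the cluster of $i$. Moreover, $\mathbb E[T\mid Z]=W$. The value of $S_i^\circ$ for cluster-based proportions is $\phi_1-\phi_0$, where

$$
\phi_1=\mathbb Ef(c_0+T),\qquad\phi_0=\mathbb Ef(T).
$$

Two distinct units of one cluster have treatments $(1,0)$ with probability $p(1-p)s'$, where $s'=\nu s$. Hence

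$$
\mathbb E[1-V_0\mid Z_i=1]=(1-p)s',\qquad\mathbb E[V_0\mid Z_i=0]=ps'.
$$

For $l\ge1$, the same fact gives $s_l:=\mathbb E[V_l(1-V_l)]/(p(1-p))\le s'$. We also have $\mathbb E[V_l\mid B_l=0]=ps_l$ and $\mathbb E[1-V_l\mid B_l=1]=(1-p)s_l$. By independence across clusters,

$$
\mathbb E[V_l-B_l\mid B_1,B_2,\dots]=-s_l(B_l-p).\tag{13}
$$

*Part (a).* Let $f'$ be a nondecreasing choice of subgradient with values in $[1,\Lambda]$, and put $u=\mathbb Ef'(T)$. Convexity gives $\phi_1-\phi_0\ge c_0u$.

For the treated arm, apply Jensen's inequality, and then bound the convex function of $V_0$ by its chord:

$$
\begin{aligned}
\mathbb E[f(\rho_i)\mid Z_i=1]&\le\mathbb E[f(c_0V_0+T)\mid Z_i=1]\\
&\le\phi_1-(1-p)s'(\phi_1-\phi_0)\ \le\ \phi_1-(1-p)s'c_0u.
\end{aligned}\tag{14}
$$

For the control arm, use the tangent inequality $f(\rho_i)\ge f(T)+f'(T)(c_0V_0+W-T)$. With (13), it gives

$$
\mathbb E[f(\rho_i)\mid Z_i=0]\ge\phi_0+ps'c_0u-\sum_{l\ge1}c_ls_l\operatorname{Cov}(B_l,f'(T)).\tag{15}
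$$

Fix $l$ and let $u_z=\mathbb E[f'(T)\mid B_l=z]$. Then $t=u_1/u_0$ lies in $[1,\Lambda]$, and

$$
0\le\operatorname{Cov}(B_l,f'(T))=p(1-p)(u_1-u_0)=u\,\frac{p(1-p)(t-1)}{1+p(t-1)}\le\kappa_{\rm cx}u.
$$

Subtracting (15) from (14) yields

$$
S_i^\circ\le\phi_1-\phi_0-s'u\big(c_0-\kappa_{\rm cx}(1-c_0)\big).
$$

The hypothesis says that $c_0\ge\kappa_{\rm cx}(1-c_0)$. So $S_i^\circ\le\phi_1-\phi_0$, as required.

*Part (b).* By (14) and monotonicity, $f(1)-f(0)-S_i^\circ\ge f(1)-\phi_1$. The variable $T$ lies in $[0,1-c_0]$ and has mean $p(1-c_0)$. Convexity therefore gives

$$
f(1)-\phi_1\ge(1-p)\big(f(1)-f(c_0)\big),
$$

$$
\phi_0-f(0)\le p\big(f(1-c_0)-f(0)\big)\le p\big(f(1)-f(c_0)\big).
$$

The cluster-based contribution $f(1)-\phi_1+\phi_0-f(0)$ is thus at most $(f(1)-\phi_1)/(1-p)$. This proves (b).

*Part (c).* Since $\omega<\kappa_{\rm cx}<1$, we may apply (10) with $K=1$, $x=q/r$ and $g(\rho)=(\rho-q)_+$. Then

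$$
\Gamma(v)=p(qv+r-q),\qquad H(q)=0,\qquad H(0)=-rx(1-x).
$$

For the convex response $\Phi=\rho+(\Lambda-1)g$, the derivative equals

$$
\frac{x(1-x)}{p(1-p)}\Big[p(1-p)(\Lambda-1)r-\big(1+p(\Lambda-1)\big)q\Big].
$$

It is positive because $\omega<\kappa_{\rm cx}$. Lemma 11 completes the proof of (c). The concave statements follow by reflection. ∎

### C.3 Proof of Proposition 8

Use the graph of Appendix B.2 with $K=1$. In the first population, let $g$ be $\rho$ truncated to $[r,q]$. In the second, let $g$ be the function (11), with $\sigma_*=(p(1-p)\Lambda)^{-1/2}$.

In the first population, $\Delta_i^{\rm cl}=0$, so the smallest bias is at most $\mu r\le2$. In the second, the design used for (12) has limiting bias equal to $r$ times the denominator of (12). So the smallest bias is at most $3$ once $\Lambda$, and then $M$ and $n$, are large.

Take any $\pi\in\Pi$, with $\sigma$ as in Appendix A.1. If $\sigma\ge\sigma_*/4$, then (4) and (5) give, in the first population,

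$$
b(\pi)\ge(\Lambda-1)(q-r)\psi(\sigma)\ge(\Lambda-1)(q-r)p_-\sigma_*/4.
$$

If $\sigma<\sigma_*/4$, consider the second population, where $\bar\Delta^{\rm cl}\to p(1-p)r\sigma_*$. By (7),

$$
\bar\Delta\ge\bar\Delta^{\rm cl}-2p(1-p)r\sigma-\frac{3r}{M-1}\ge\frac{p(1-p)r\sigma_*}4
$$

for large $M$ and $n$, uniformly in $\pi$. By (4), $b(\pi)\ge(\Lambda-1)p(1-p)r\sigma_*/4$.

In both cases, the bias is at least $\sqrt\Lambda$ times a positive constant that depends only on $p$ and $q$. ∎
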